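# Prefactors of rare chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large deviation approach to a rare chance constraint computes the smallest value $r$ of the rate function on the failure set. For Gaussian uncertainty, it then estimates the failure probability by $\Phi(-\sqrt{2r})$. We ask how far the true probability can be from this estimate when the distribution is arbitrary. For affine constraints, we characterize all functions of $r$ that occur as the true probability, and find that Chernoff's inequality is essentially the only restriction. Nevertheless, the Gaussian case is extremal on average. For every concave constraint, in every dimension, we prove a sharp non-asymptotic bound on the integrated prefactor in terms of two thresholds and their Lagrange multipliers. It implies that, whenever the constraint value is unbounded, the ratio of true to estimated risk has lower logarithmic mean at most $\sqrt2$. This constant is attained. A bound of $\sqrt\pi$ holds when the decision is re-optimized at every risk level. Finally, we prove a converse to the saddlepoint approximation, which identifies the distributions for which the Gaussian estimate of an affine constraint is asymptotically exact.

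## 1. Introduction

Designs that must almost never fail are commonly modeled with a constraint of the form
$$\mathbb P\big(F(u,\xi)\ge z\big)\le\alpha,\qquad \alpha\ll1, \tag{1.1}$$
where $u$ is a decision, $\xi\in\mathbb R^n$ is random and $z$ is a threshold. Tong, Subramanyam and Rao [21] treat (1.1) without sampling, using large deviation theory (LDT). Their formulations are built on the *LDT minimizer*
$$\xi^\star\in\operatorname*{argmin}_{x}\{I(x):F(u,x)\ge z\},$$
where $I$ is the rate function of $\xi$. When $\xi$ is Gaussian, their first-order formulation replaces (1.1) by
$$\Phi\big(-\sqrt{2I(\xi^\star)}\big)\le\alpha. \tag{1.2}$$
In that case, (1.2) is exact if $F$ is affine in $\xi$ and conservative if $F$ is concave in $\xi$.

For Gaussian mixtures, [21] replaces (1.2) by a formula adapted to that family. However, (1.2) makes sense for every light-tailed distribution, and it requires nothing beyond the cumulant generating function. This leads to the question studied here: **if (1.2) is imposed under an arbitrary distribution, what can the true risk be, in units of $\alpha$?**

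The general theory in [9, 21] does not answer this, because it describes only the logarithm of the probability. On that scale, $\Phi(-\sqrt{2r})$ cannot be distinguished from the Chernoff bound $e^{-r}$, although the two differ by a factor of about $\sqrt{4\pi r}$. Our question concerns the *prefactor* that multiplies $e^{-r}$.

### 1.1. Overview of approach and contributions

Prefactors are usually computed by Laplace's method at a single threshold, which requires regularity of the distribution. We instead use all thresholds at once. Each threshold gives an exponential moment inequality. Together, these inequalities bound the energy of a weighted version of the law of $F(u,\xi)$ with respect to a Gaussian kernel. This is how the constant $\sqrt{2\pi}$ appears without any smoothness or independence.

Our contributions are the following.

1. We characterize the prefactors of affine constraints (Theorem 3.2). Every nonincreasing tail curve that lies strictly below the Chernoff bound, and approaches it on the logarithmic scale along a sequence, is realized exactly.
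2. We bound the integral of the prefactor over any range of rates, for all light-tailed distributions and all concave constraints (Theorem 4.1). Gaussians attain the bound up to its additive constant. A version with a larger slope holds along optimal decisions (Theorem 4.2).
3. We deduce that, if $F(u,\xi)$ is unbounded above, the true risk under (1.2) is at most $\sqrt2\,\alpha$ in the sense of a lower logarithmic mean. If the optimal rate grows like $z^\gamma$, the sharp constant is $\sqrt{2-2/\gamma}$ (Theorem 4.3).
4. For affine constraints, we determine when the ratio of true to nominal risk has a positive limit (Theorems 5.1 and 5.2). The limit is $1$ if and only if the tail is asymptotic to $e^{-V}$ with $V''$ slowly varying.

Section 2 reviews related work. Section 3 treats the possible prefactors, Section 4 the distribution-free bounds, and Section 5 asymptotic exactness. Section 6 gives applications and Section 7 concludes.

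### 1.2. Notation and setup

We write $\Phi$ for the standard normal distribution function, and $a\sim b$ if $a/b\to1$. We assume that $S(\eta)=\log\mathbb E e^{\langle\eta,\xi\rangle}$ is finite near the origin. Its conjugate $I=S^*$ then has compact sublevel sets, vanishes only at $\mu=\mathbb E\xi$, and satisfies $I^*=S$.

Let $f:\mathbb R^n\to\mathbb R$ be concave. Except when we discuss optimal decisions, $f=F(u,\cdot)$ for a fixed $u$. Define
$$X=f(\xi),\qquad R(z)=\inf\{I(x):f(x)\ge z\},\qquad \bar z=\sup\{f(x):I(x)<\infty\}.$$
Thus $R(z)=I(\xi^\star)$. The function $R$ is convex and nondecreasing, finite on $(-\infty,\bar z)$, and zero exactly on $(-\infty,f(\mu)]$.

We assume that failure becomes rare, in the sense that $R(z)\to\infty$ as $z\uparrow\bar z$. This is automatic if $\bar z=\infty$. Moreover, $\bar z=\infty$ whenever $X$ is unbounded above, since $\xi$ lies almost surely in the closure of $\{I<\infty\}$.

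For $r>0$, the inverse of $R$ is $z(r)=\max\{f(x):I(x)\le r\}$. Let $\lambda(r)>0$ be the right derivative of $R$ at $z(r)$, so that $z'=1/\lambda$ almost everywhere. For smooth data, $\lambda$ is the multiplier in the condition $\nabla I(\xi^\star)=\lambda\nabla f(\xi^\star)$, which is one of the variables in the formulations of [21]. For $r_1<r_2$, put
$$L(r_1,r_2)=\sqrt{\big(z(r_2)-z(r_1)\big)\big(\lambda(r_2-)-\lambda(r_1)\big)}.$$

The true risk, the *prefactor* and the *risk ratio* are
$$p(r)=\mathbb P\big(X\ge z(r)\big),\qquad C(r)=e^rp(r),\qquad \Lambda(r)=\frac{p(r)}{\Phi(-\sqrt{2r})}.$$
When (1.2) is active, $\Lambda$ is the true risk divided by $\alpha$. The standard bounds on Mills' ratio give
$$\sqrt{4\pi r}\,C(r)\le\Lambda(r)\le\Big(1+\frac1{2r}\Big)\sqrt{4\pi r}\,C(r). \tag{1.3}$$
The logarithmic mean of the risk ratio is
$$\bar\Lambda(T)=\frac1{\log T}\int_1^T\Lambda(r)\,\frac{dr}r.$$
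Finally, given a subgradient $R'(y)$ of $R$ at $y$, we write $D(x,y)=R(x)-R(y)-R'(y)(x-y)\ge0$.

## 2. Literature review

### 2.1. Asymptotic estimates

Logarithmic asymptotics for rare constraints appear in [9, 21] and, more recently, in [7]. Prefactors for Gaussian inputs are computed in [22]. For sums of independent variables, they go back to Daniels [8] and to Bahadur and Ranga Rao [3].

For a single variable, Feigin and Yashchin [10] and Balkema, Klüppelberg, Resnick and Stadtmüller [4, 5] relate the tail to the moment generating function under regularity assumptions on one of them. The sufficiency half of Theorem 5.2 is a result of this known type. The necessity half assumes only that the *ratio* of the tail to its Chernoff bound is regular. For linear transforms, statements of that kind are called Mercerian theorems [6, Chapter 5]. Our proof of Theorem 4.3(4) adapts the idea of Pólya peaks from that theory. Letac, Mattner and Piccioni [13] give a different characterization of the normal law through its exponential tilts.

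### 2.2. Non-asymptotic bounds and inverse problems

The Chernoff bound underlies the Bernstein approximation [15] and the entropic value-at-risk [1]. Talagrand [19] recovered its missing factor for sums of bounded independent variables. Zubkov and Serov [23] and Harremoës [12] compare tails with $\Phi(-\sqrt{2r})$ in specific exponential families. These bounds hold at each threshold but need special structure, while ours are averaged and need none. General estimates in the opposite direction include [20] and the probabilistic form of Wiman–Valiron theory [17].

The measure in the proof of Theorem 4.1 is a version of Shtarkov's measure from universal coding [18]. Its mass is known asymptotically for regular models with large samples [16], and its finiteness for general exponential families is studied in [11]. We are not aware of an earlier bound with the sharp constant that holds for all distributions.

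The inverse problem closest to Theorem 3.2 is that of Assa, Lin and Wang [2], who seek distributions with a prescribed correspondence between the levels of value-at-risk and expected shortfall. Their equation is linear, and they solve it explicitly for constant curves and numerically in general.

## 3. Admissible prefactors

### 3.1. An exponential moment bound

The following standard consequence of concavity is used throughout.

**Lemma 3.1 (Supporting tilt).** *Let $z<\bar z$ and $\lambda\in\partial R(z)$. There exists $\eta$ such that*
$$R(z)+\lambda\big(f(x)-z\big)\le\langle\eta,x\rangle-S(\eta)\le I(x)\qquad\text{for all }x. \tag{3.1}$$
*Consequently,*
$$\mathbb E\,e^{R(z)+\lambda(X-z)}\le1, \tag{3.2}$$
*and $C\le1$. If $f$ is affine, then $R^*(\theta)=s(\theta):=\log\mathbb Ee^{\theta X}$ for $\theta\ge0$, and (3.2) is an equality.*

*Proof.* We have $I(x)\ge R(f(x))\ge R(z)+\lambda(f(x)-z)$. The right side is finite and concave, so an affine function $\langle\eta,x\rangle-b$ separates it from $I$. Then $b\ge I^*(\eta)=S(\eta)$, and replacing $b$ by $S(\eta)$ gives (3.1). Exponentiating and taking expectations gives (3.2).

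For affine $f$ and $\theta\ge0$, we have $R^*(\theta)=\sup_x\{\theta f(x)-I(x)\}=s(\theta)$. Equality in (3.2) is then the identity $R(z)+R^*(\lambda)=\lambda z$. ∎

### 3.2. Characterization for affine constraints

**Theorem 3.2 (Realizable risk curves).** *Let $\psi:[1,\infty)\to(0,1)$ be nonincreasing and left-continuous. There exist $\xi$ and an affine $f$, as in subsection 1.2, with $p=\psi$ on $[1,\infty)$ if and only if*

*(a) $\psi(r)<e^{-r}$ for all $r\ge1$, and*

*(b) $\limsup_{r\to\infty}r^{-1}\log\psi(r)=-1$.*

*Proof.* **Necessity.** The event $\{X<z(r)\}$ has positive probability and contributes to the left side of (3.2). This gives (a).

If (b) fails, then $K=\mathbb Ee^{cR(X)}<\infty$ for some $c>1$. From $\theta X\le R(X)+s(\theta)$ we obtain $s(c\theta)\le cs(\theta)+\log K$. For $\theta\in\partial R(z)$ we also have $s(\theta)=\theta z-R(z)$ and $s(c\theta)\ge c\theta z-R(z)$. Hence $(c-1)R(z)\le\log K$, which contradicts $R\to\infty$.

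**A fixed point equation.** Assume (a) and (b). Let $W$ take values in $\{0\}\cup[1,\infty)$, with $\mathbb P(W\ge r)=2\psi(r)$ for $r\ge1$. By (b), $\mathbb Ee^{cW}=\infty$ for all $c>1$. Let $\varepsilon$ be an independent uniform sign. We look for $X=\xi=\varepsilon q(W)$, with $q$ nondecreasing and $q(0)=0$. Define
$$s_q(\theta)=\log\mathbb E\cosh\big(\theta q(W)\big),\qquad \mathcal Tq(r)=\inf_{\theta>0}\frac{s_q(\theta)+r}{\theta}.$$
The operator $\mathcal T$ is order preserving and positively homogeneous. The function $\mathcal Tq$ is concave and nondecreasing, and $\mathcal Tq(r)$ is the largest threshold at which $\varepsilon q(W)$ has rate at most $r$. For bounded $q$, we have $\mathcal Tq(0)=0$, $\mathcal Tq\le\sup q$ and, by duality,
$$s_q(\theta)=\sup_{r>0}\{\theta\,\mathcal Tq(r)-r\},\qquad\theta\ge0. \tag{3.3}$$

**Truncation.** For $N\ge2$, the map $q\mapsto\max\{\mathcal Tq,\mathbf 1_{[N,\infty)}\}$ preserves the complete lattice of nondecreasing functions $q:[0,\infty)\to[0,1]$ with $q(0)=0$. By Tarski's theorem, it has a fixed point $q_N$. Since $\psi(N)>0$, we have $\mathcal Tq_N(1)>0$. Rescale $q_N$ so that this value is $1$.

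The concave function $g_N=\mathcal Tq_N$ equals $q_N$ on $[0,N)$ and satisfies $0\le g_N(r)\le\max\{1,r\}$. A subsequence therefore converges locally uniformly on $(0,\infty)$ to a concave nondecreasing $q$ with $q(1)=1$. Set $q(0)=0$, so that $q_N(W)\to q(W)$. The ratio $r/q(r)$ increases to a limit $\bar\theta\in[1,\infty]$.

**Passage to the limit.** Let $0\le\theta<\bar\theta$, and choose $r_1$ with $\theta q(r_1)<r_1$. For large $N$, concavity gives $\theta g_N(r)<r$ for all $r\ge r_1$. Since $g_N$ is nonnegative and nondecreasing, restricting the supremum in (3.3) to $[\delta,r_1]$ changes it by at most $\delta$. The same is true for $q$ in place of $g_N$. Hence
$$s_{q_N}(\theta)\to\tilde s(\theta):=\sup_{r>0}\{\theta q(r)-r\}<\infty.$$
Applying this at a slightly larger $\theta$ gives uniform integrability. Thus $s_q=\tilde s$ on $[0,\bar\theta)$.

If $\bar\theta<\infty$, the equality extends to $\bar\theta$ by monotone convergence. Beyond $\bar\theta$ both sides are infinite, because $q(r)\ge r/\bar\theta$ and $\mathbb Ee^{cW}=\infty$ for $c>1$. Now $(\tilde s(\theta)+r)/\theta$ is the least affine majorant of $q$ with slope $1/\theta$. Therefore $\mathcal Tq=q$ on $(0,\infty)$.

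**Strict monotonicity.** If the concave function $q$ is not strictly increasing, it is eventually equal to a constant $b$. Let $t=\inf\{r>0:q(r)=b\}$. Then $R(b)\le t$. On the other hand, $X\le b$ gives
$$R(b)=-\log\mathbb P(X=b)\ge-\log\psi(\max\{t,1\})>t,$$
a contradiction. Hence $q$ is strictly increasing, $R(q(r))=r$, and $p(r)=\frac12\mathbb P(W\ge r)=\psi(r)$ for $r\ge1$. ∎

For instance, there is a distribution with $p(r)=0.99\,e^{-r}$ for all $r\ge1$. There is also a non-Gaussian one, with an atom at its mean, for which (1.2) is exact at every $\alpha\le\Phi(-\sqrt2)$. The next section shows that examples of the first kind must be bounded.

## 4. Distribution-free bounds for concave constraints

### 4.1. A fixed decision

**Theorem 4.1 (Integrated prefactor).** *For every concave $f$ and all $0<r_1<r_2$,*
$$C(r_1)+\int_{r_1}^{r_2}C(r)\,dr\;\le\;\frac32+\frac{L(r_1,r_2)}{\sqrt{2\pi}}. \tag{4.1}$$
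*If $\xi$ is Gaussian and $f$ is affine, the left side is at least $L(r_1,r_2)/\sqrt{2\pi}$.*

*Proof.* Write $z_i=z(r_i)$ and $L=L(r_1,r_2)$. Let $R'$ be the right derivative on $[z_1,z_2)$ and the left derivative at $z_2$. Put $\tilde X=\min\{X,z_2\}$, and define a measure on $[z_1,z_2]$ by
$$\nu(dx)=e^{R(x)}\,\mathbb P(\tilde X\in dx).$$
By Fubini's theorem, its total mass $N$ is the left side of (4.1).

**An energy bound.** Since $\tilde X\le X$, inequality (3.2) gives $\int e^{-D(x,y)}\nu(dx)\le1$ for every $y\in[z_1,z_2]$. We integrate this against $\nu(dy)$, exchange the names of $x$ and $y$, and apply the arithmetic–geometric mean inequality. Since $D(x,y)+D(y,x)=(x-y)(R'(x)-R'(y))$, we obtain
$$\iint\exp\Big(-\tfrac12(x-y)\big(R'(x)-R'(y)\big)\Big)\,\nu(dx)\,\nu(dy)\le N. \tag{4.2}$$

Next, parametrize the graph of $R'$ by the sum of its normalized coordinates, as in Minty [14]:
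$$t(x)=\frac L2\left(\frac{x-z_1}{z_2-z_1}+\frac{R'(x)-R'(z_1)}{R'(z_2)-R'(z_1)}\right)\in[0,L].$$
If $L=0$, take $t\equiv0$. The inequality $(a+b)^2\ge4ab$ gives
$$(t(x)-t(y))^2\ge(x-y)\big(R'(x)-R'(y)\big).$$
Let $\hat\nu$ be the image of $\nu$ under $t$. For finite signed measures, define
$$\mathcal E(\omega_1,\omega_2)=\iint e^{-(t-t')^2/2}\,\omega_1(dt)\,\omega_2(dt').$$
Then (4.2) implies $\mathcal E(\hat\nu,\hat\nu)\le N$.

**A comparison measure.** Let
$$\omega=(2\pi)^{-1/2}\,\mathbf 1_{[0,L]}\,dt+\tfrac12(\delta_0+\delta_L),\qquad g(t)=\tfrac12e^{-t^2/2}-\Phi(-t).$$
For $t\in[0,L]$, direct integration gives
$$\int e^{-(t-t')^2/2}\,\omega(dt')=1+g(t)+g(L-t).$$
We have $g(0)=g(\infty)=0$ and $g'(t)=e^{-t^2/2}\big((2\pi)^{-1/2}-t/2\big)$. Hence $0\le g\le1/(2\pi)$ on $[0,\infty)$. Also, $\int_0^\infty g=\sqrt{2\pi}/4-1/\sqrt{2\pi}$. It follows that $\mathcal E(\hat\nu,\omega)\ge N$ and
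$$\mathcal E(\omega,\omega)=1+\frac L{\sqrt{2\pi}}+\frac2{\sqrt{2\pi}}\int_0^Lg+g(L)\le\frac32+\frac L{\sqrt{2\pi}}.$$

The Gaussian kernel is positive definite, so
$$0\le\mathcal E(\hat\nu-\omega,\hat\nu-\omega)\le N-2N+\mathcal E(\omega,\omega).$$
This proves (4.1).

In the Gaussian affine case, we may take $X$ standard normal. Then $L=z_2-z_1$, and $\nu$ has density $(2\pi)^{-1/2}$ on $[z_1,z_2)$. ∎

The right side of (4.1) is available after solving the LDT problem twice. For example, the levels $\alpha=10^{-4}$ and $\alpha=10^{-10}$ in (1.2) correspond to $r_2-r_1\approx13.3$. This is the bound on $\int C$ that Chernoff's inequality gives. For any problem with the Gaussian value $L\approx2.64$, inequality (4.1) gives less than $2.6$.

### 4.2. Optimal decisions

An optimizer might select, at each risk level, a decision with an unusually large prefactor. We show that convexity limits this effect.

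Let $\mathcal U\subset\mathbb R^m$ be compact and convex. Let $F$ be continuous, convex in $u$ and concave in $\xi$. Minimizing the value-at-risk under (1.2), with $\alpha=\Phi(-\sqrt{2r})$, is the problem
$$\min_{u\in\mathcal U}\ \max_{I(x)\le r}F(u,x). \tag{4.3}$$
Here we apply the notation and assumptions of subsection 1.2 to the concave function $f=\min_{u\in\mathcal U}F(u,\cdot)$. By the minimax theorem, the value of (4.3) is $z(r)$. Let $u_r$ be a measurable selection of optimal decisions, and define $C$, $\Lambda$ and $\bar\Lambda$ from
$$p(r)=\mathbb P\big(F(u_r,\xi)\ge z(r)\big).$$

**Theorem 4.2 (Integrated prefactor along optimal decisions).** *In this setting, suppose that $S$ is finite on $\mathbb R^n$. Then, for all $0<r_1<r_2$,*
$$\int_{r_1}^{r_2}C(r)\,dr\le1+\tfrac12L(r_1,r_2).$$

*Proof.* Let $R_r$ be the analogue of $R$ for $F(u_r,\cdot)$. We have $R_r\le R$, and $R_r(z)\ge r$ for $z>z(r)$. By continuity, $R_r$ and $R$ agree at $z(r)$. Any $\lambda_r\in\partial R_r(z(r))$ therefore belongs to $\partial R(z(r))$.

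Lemma 3.1 gives a function $Y_r(x)=\langle\eta_r,x\rangle-S(\eta_r)$ with
$$r+\lambda_r\big(F(u_r,x)-z(r)\big)\le Y_r(x)\le I(x). \tag{4.4}$$
In particular, $p(r)\le\mathbb P(Y_r(\xi)\ge r)$.

Let $x_r$ maximize $f$ on $\{I\le r\}$. At $x_r$, all three terms of (4.4) equal $r$. Hence $x_r=\nabla S(\eta_r)$ is the mean of the probability measure $dQ_r=e^{Y_r}d\mathbb P$. Since $F(u_r,x_\rho)\ge z(\rho)$, the relative entropies satisfy
$$\mathrm{KL}(Q_\rho\|Q_r)=\rho-Y_r(x_\rho)\le\rho-r-\lambda_r\big(z(\rho)-z(r)\big).$$
Add the same bound with $\rho$ and $r$ exchanged, and apply Pinsker's inequality in both directions. This gives
$$\mathbb E\big[e^{Y_\rho}-e^{Y_r}\big]_+\le\tfrac12\sqrt{\big(z(\rho)-z(r)\big)(\lambda_\rho-\lambda_r)}.$$

Let $\rho_1<\dots<\rho_k$ be the points of a grid of mesh $h$ that lie in $(r_1,r_2)$. Summing over consecutive points and using the Cauchy–Schwarz inequality, we get
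$$\mathbb E\max_je^{Y_{\rho_j}}\le1+\tfrac12L(r_1,r_2).$$
Summing a geometric series up to the last index with $Y_{\rho_j}\ge\rho_j$ gives
$$\sum_jh\,e^{\rho_j}\mathbf 1\{Y_{\rho_j}\ge\rho_j\}\le\frac h{1-e^{-h}}\max_je^{Y_{\rho_j}}.$$
Take expectations, average over the offset of the grid, and let $h\to0$. ∎

For differentiable $F$, the set $\{Y_r\ge r\}$ is the tangent half-space at the LDT minimizer. The proof therefore also bounds the first-order estimate $P_1$ of [21].

### 4.3. The rare event regime

**Theorem 4.3 (Mean risk ratio).** *Suppose that $\bar z=\infty$, and let*
$$\gamma=\liminf_{z\to\infty}\frac{\log R(z)}{\log z}\in[1,\infty],\qquad\kappa=1-\frac1\gamma\in[0,1].$$

1. *For a fixed decision, $\liminf_{T\to\infty}\bar\Lambda(T)\le\sqrt{2\kappa}\le\sqrt2$.*
2. *In the setting of Theorem 4.2, $\liminf_{T\to\infty}\bar\Lambda(T)\le\sqrt{\pi\kappa}\le\sqrt\pi$.*
3. *If $\log R(z)/\log z\to\gamma<\infty$, both statements hold with $\limsup$.*
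4. *If, in addition, the decision is fixed and $f$ is affine, then $\limsup_{r\to\infty}\Lambda(r)\ge\sqrt{2\kappa}$.*

*Proof.* **Growth of the multiplier.** We first show that $\liminf\log\lambda(r)/\log r\le\kappa$. Otherwise, $\lambda(r)\ge r^{\kappa'}$ for some $\kappa'>\kappa$ and all large $r$.

If $\kappa=1$, then $z'=1/\lambda$ is integrable at infinity, contradicting $\bar z=\infty$. If $\kappa<1$, we may take $\kappa'<1$. Then $z(r)=O(r^{1-\kappa'})$, so $\gamma\ge1/(1-\kappa')$, which is again a contradiction.

Under the hypothesis of claim 3, convexity gives $\lambda(r)\le R(2z(r))/z(r)=r^{\kappa+o(1)}$ for all large $r$.

**Claims 1–3.** Theorems 4.1 and 4.2 give $\int_{r_1}^{r_2}C\le\frac32+BL(r_1,r_2)$, with $B=(2\pi)^{-1/2}$ and $B=\frac12$ respectively. Fix $\delta>0$ and $r_0\ge1$. Partition $[r_0,T]$ by setting
$$r_{j+1}=\min\big\{T,\ (1+\delta)r_j,\ \inf\{r:\lambda(r)\ge(1+\delta)\lambda(r_j)\}\big\}.$$
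Every step except possibly the last multiplies $r\lambda(r)$ by at least $1+\delta$. The number of steps therefore satisfies
$$K\le1+\frac{\log\big(T\lambda(T)/(r_0\lambda(r_0))\big)}{\log(1+\delta)}.$$

We have $z(r_{j+1})-z(r_j)\le(r_{j+1}-r_j)/\lambda(r_j)$. Using $y-1\le(1+\delta)\log y$ on $[1,1+\delta]$, we obtain
$$\frac{L(r_j,r_{j+1})^2}{r_j}\le(1+\delta)^2\log\frac{r_{j+1}}{r_j}\,\log\frac{\lambda(r_{j+1})}{\lambda(r_j)}.$$
Summing over $j$ and applying the Cauchy–Schwarz inequality gives
$$\int_{r_0}^T\frac{C(r)}{\sqrt r}\,dr\le\frac{3K}{2\sqrt{r_0}}+B(1+\delta)\sqrt{\log\frac T{r_0}\,\log\frac{\lambda(T)}{\lambda(r_0)}}.$$
By (1.3), along any sequence $T\to\infty$ with $\limsup\log\lambda(T)/\log T\le\kappa$,
$$\limsup\bar\Lambda(T)\le\Big(1+\frac1{2r_0}\Big)\sqrt{4\pi}\left(\frac{3(1+\kappa)}{2\sqrt{r_0}\,\log(1+\delta)}+B(1+\delta)\sqrt\kappa\right).$$
Letting $r_0\to\infty$ and then $\delta\to0$ leaves $B\sqrt{4\pi\kappa}$, as required.

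**Claim 4.** We may assume that $\gamma>1$ and that $\Lambda^*=\limsup\Lambda$ is finite. Let $t_T$ minimize
$$\log R(e^t)-\gamma t+(t-T)^2/T$$
over $[T/2,2T]$. Since $\log R(e^t)=\gamma t+o(t)$, we have $t_T=T+o(T)$. Put $z=e^{t_T}$, $r=R(z)$ and $\gamma_T=\gamma-2(t_T-T)/T\to\gamma$. For large $T$ and $|y|\le\frac12$, minimality gives
$$R\big(z(1+y)\big)\ge r\exp\big(\gamma_T\log(1+y)-T^{-1}\log^2(1+y)\big).$$

Fix $0<b<\gamma(\gamma-1)$. For small $\delta$ and large $T$, the right side is at least $r(1+\gamma_Ty+by^2/2)$ on $|y|\le\delta$. Hence $R'(z)=\gamma_Tr/z$ is a subgradient, and convexity gives
$$D\big(z(1+y),z\big)\ge\tfrac12rb\min\{y^2,\delta|y|\}\qquad\text{for all }y.$$
Integrating the equality in (3.2) by parts, we get
$$1=R'(z)\int e^{-D(x,z)}\,e^{R(x)}\,\mathbb P(X\ge x)\,dx.$$

Since $e^{R(x)}\mathbb P(X\ge x)\le1$, the range $|x/z-1|>\delta$ contributes $o(1)$. On the remaining range $R(x)\ge r(1-\gamma_T\delta)$, so (1.3) bounds $e^{R(x)}\mathbb P(X\ge x)$ by $(\Lambda^*+o(1))/\sqrt{4\pi r(1-\gamma\delta)}$. Evaluating the Gaussian integral gives
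$$1\le\frac{\gamma\Lambda^*}{\sqrt{2b(1-\gamma\delta)}}.$$
Let $\delta\to0$ and then $b\uparrow\gamma(\gamma-1)$. ∎

In particular, if the true risk is at least $(\sqrt2+\epsilon)\alpha$ at all small risk levels, then $F(u,\xi)$ is bounded above. Claim 4 shows that, for an affine constraint with limiting order $2<\gamma<\infty$, formulation (1.2) is unsafe at arbitrarily small levels.

## 5. Asymptotic exactness for affine constraints

Throughout this section, $f$ is affine. By Lemma 3.1, $dQ_z=e^{R(z)+R'(z)(X-z)}d\mathbb P$ is a probability measure.

### 5.1. A converse to the saddlepoint approximation

For regular distributions, the saddlepoint approximation states that $C\sim\sqrt{R''}/(\sqrt{2\pi}R')$. We show that regularity of the prefactor alone forces this formula.

**Theorem 5.1 (Regular prefactors are Gaussian).** *Suppose that $C(r)\sim1/(\sqrt{2\pi}\,\ell(r))$, where $\ell$ is continuously differentiable, $\ell\to\infty$ and $\ell'\to0$. Then $R$ is smooth on $(\mathbb EX,\bar z)$. With $\sigma(z)=\ell(R(z))/R'(z)$, we have*
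$$\sigma(z)^2R''(z)\to1\qquad\text{as }z\uparrow\bar z,$$
*and the law of $(X-z)/\sigma(z)$ under $Q_z$ converges to $\mathcal N(0,1)$.*

*Proof.* **Preliminaries.** Since $\ell(r)=o(r)$, we have $\int^\infty C=\infty$. By Theorem 4.1, $R$ is therefore not affine on any half-line $[z_1,\infty)$. It follows that $s'$ maps the interior of $\{\theta>0:s(\theta)<\infty\}$ onto $(\mathbb EX,\bar z)$. Thus $R$ is smooth on this interval, and under $Q_z$ the variable $X$ has mean $z$ and variance $1/R''(z)$.

Let $\nu(dx)=e^{R(x)}\mathbb P(X\in dx)$, so that the law of $X$ under $Q_z$ is $e^{-D(\cdot,z)}\nu$. Write
$$R(z)+R'(z)(X-z)=-D(x,z)+R(x)+R'(z)(X-x).$$
Monotonicity of $R'$ and inequality (3.2) at $x$ then give
$$Q_z(X\ge x)\le e^{-D(x,z)}\ \ (x\ge z),\qquad Q_z(X\le x)\le e^{-D(x,z)}\ \ (x\le z). \tag{5.1}$$

We also have $\nu\big([z(r_1),z(r_2))\big)=C(r_1)-C(r_2)+\int_{r_1}^{r_2}C$. Since $C\to0$ and $\ell(r+t\ell(r))\sim\ell(r)$ locally uniformly in $t$,
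$$\nu\big([z(r+t_1\ell),z(r+t_2\ell))\big)\to\frac{t_2-t_1}{\sqrt{2\pi}} \tag{5.2}$$
locally uniformly in $t_1\le t_2$, where $\ell=\ell(r)$.

**The multiplier is nearly constant on the scale $\ell$.** Suppose that $\lambda(r+\ell)/\lambda(r)\ge c^2$ along a sequence $r\to\infty$, for some $c>1$. Choose $z$ with $R'(z)=c\lambda(r)$. Outside $[r,r+\ell]$, the derivative $1-R'(z)/\lambda(\rho)$ of $\rho\mapsto D(z(\rho),z)$ has absolute value at least $1-1/c$.

With $K=2/(1-1/c)$, inequality (5.1) then shows that $[z(r-K),z(r+\ell+K))$ has $Q_z$-probability at least $1-2e^{-2}>0.7$. This probability is at most the $\nu$-mass of the interval, which tends to $(2\pi)^{-1/2}<0.4$ by (5.2). This contradiction shows that $\lambda(r+\ell)\sim\lambda(r)$.

Iterating, $\lambda(r+t\ell)\sim\lambda(r)$ locally uniformly in $t$. For $z=z(r)$ and $\sigma=\sigma(z)$, it follows that
$$z(r+t\ell)=z+\sigma\,(t+o(1)),\qquad\sigma(z+\sigma y)\sim\sigma,$$
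locally uniformly in $t$ and $y$. By (5.2), the image $\nu_z$ of $\nu$ under $x\mapsto(x-z)/\sigma$ converges vaguely to $dy/\sqrt{2\pi}$.

**Compactness.** Put $D_z(y)=D(z+\sigma y,z)$ and $H(z)=\sigma^2R''(z)$. Under $Q_z$, the variable $Y=(X-z)/\sigma$ has law $e^{-D_z}\nu_z$, mean zero and variance $1/H(z)$.

This law has mass one and $8/\sqrt{2\pi}>e$, so eventually $D_z(\pm8)\ge1$. By convexity, $D_z(y)\ge|y|/8$ for $|y|\ge8$. By (5.1), the laws of $Y$ have uniformly exponential tails. They are therefore relatively compact, and their moments converge along convergent sequences. Every limit has a density bounded by $(2\pi)^{-1/2}$, and so has positive variance. Hence
$$h:=\limsup_{z\uparrow\bar z}H(z)\in(0,\infty).$$

Moreover, $0\le D_z''(y)=(1+o(1))H(z+\sigma y)\le h+o(1)$ locally uniformly. By the Arzelà–Ascoli theorem, every sequence $z\uparrow\bar z$ has a subsequence along which $D_z$ converges locally in $C^1$ to a function $G$. This limit satisfies
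$$G(0)=0,\qquad0\le yG'(y)\le hy^2,$$
and the limiting law of $Y$ has density $e^{-G}/\sqrt{2\pi}$.

**Identification of the limit.** First choose a sequence along which $H\to h$. Integration by parts in the limiting law gives
$$1=\mathbb E[YG'(Y)]\le h\,\mathbb EY^2=1.$$
Thus $G=hy^2/2$. Since the density has mass one, $h=1$.

Along an arbitrary convergent sequence, we now have $G\le y^2/2$. Mass one forces equality. Every limit is therefore standard normal, and $H\to1$. ∎

The conclusion can be read as an inversion formula:
$$\frac d{dr}\log\lambda(r)\sim2\pi\,C(r)^2.$$
For example, suppose that $C(r)\sim cr^{-a}$ with $c>0$ and $0<a<1$. All of these prefactors occur, by Theorem 3.2. If $a>\frac12$, then $\lambda$ is bounded and $S$ is not finite everywhere. If $a<\frac12$, then $X$ is bounded above. Under the assumptions of [21], with full support, only $a=\frac12$ remains.

### 5.2. Distributions with a limiting risk ratio

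**Theorem 5.2 (Characterization of asymptotic exactness).** *Let $0<\kappa<\infty$. The following are equivalent.*

1. *$\Lambda(r)\to\sqrt{2\kappa}$.*
2. *As $z\uparrow\bar z$, $\mathbb P(X\ge z)\sim e^{-V(z)}$ for a $C^2$ function $V$ with $V'>0$ and $VV''/(V')^2\to\kappa$.*

*In particular, $\Lambda\to1$ if and only if $\bar z=\infty$ and $\mathbb P(X\ge z)\sim e^{-V(z)}$ for a $C^2$ function $V$ whose second derivative is positive and slowly varying.*

*Proof.* **From 1 to 2.** By (1.3), Theorem 5.1 applies with $\ell(r)=\sqrt{r/\kappa}$. It gives $RR''/(R')^2\to\kappa$. Take $V=R+\frac12\log(2\pi R/\kappa)$. Then $\mathbb P(X\ge z)\sim e^{-V(z)}$, $V\sim R$, $V'\sim R'$, and
$$V''=R''\Big(1+\frac1{2R}\Big)-\frac{(R')^2}{2R^2}\sim R''.$$

**From 2 to 1.** This is Laplace's method, as in [4, 10]. The function $V$ tends to infinity and is convex on some interval $[z_0,\bar z)$. Put $\sigma=\sqrt{V(z)/\kappa}\,/V'(z)$.

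Since $d\log V'/dV=O(1/V)$, both $V$ and $V'$ change by a factor $1+o(1)$ when $V$ changes by $O(\sqrt V)$. Consequently,
$$G_z(y):=V(z+\sigma y)-V(z)-\sigma V'(z)y\to y^2/2$$
locally uniformly, and $y_0:=(z_0-z)/\sigma\to-\infty$.

For fixed $t$, let $\theta=V'(z)+t/\sigma$, so that $\theta\sigma\sim\sqrt{V(z)/\kappa}$. We have
$$\mathbb Ee^{\theta(X-z)}=\theta\sigma\int e^{\theta\sigma y}\,\mathbb P(X\ge z+\sigma y)\,dy.$$
By convexity, eventually $G_z(y)\ge(|t|+1)|y|$ for all $y\ge y_0$ with $|y|\ge2|t|+3$ and $z+\sigma y<\bar z$. By dominated convergence, the range $y\ge y_0$ contributes
$$(1+o(1))\,\theta\sigma\,e^{-V(z)}\sqrt{2\pi}\,e^{t^2/2}.$$
The range $y<y_0$ contributes at most
$$e^{\theta\sigma y_0}=e^{-V(z)}e^{V(z_0)+ty_0-G_z(y_0)}=o\big(e^{-V(z)}\big).$$
Therefore
$$\theta z-s(\theta)=V(z)-\tfrac12\log\big(2\pi V(z)/\kappa\big)-t^2/2+o(1).$$
The left side is concave in $t$, so we may take the supremum over $t$. This gives $R=V-\frac12\log(2\pi V/\kappa)+o(1)$. Hence $C(r)\sim\sqrt{\kappa/(2\pi r)}$, which is statement 1.

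**The case $\kappa=\frac12$.** Statement 2 gives $(V/V')'\to\frac12$. If $\bar z$ were finite, $V/V'$ would have a positive limit and $V$ would be bounded. Thus $\bar z=\infty$ and $zV'/V\to2$. So $V$ is regularly varying of index $2$, and $V''\sim2V/z^2$ is slowly varying.

Conversely, if $V''$ is slowly varying, Karamata's theorem [6] gives $V'\sim zV''$ and $V\sim z^2V''/2$. Hence $VV''/(V')^2\to\frac12$. ∎

## 6. Applications

### 6.1. Light-tailed loads

Let $f(\xi)=\xi$ be a symmetric scalar load. Theorem 5.2 gives the following limits.

| Tail $\mathbb P(X\ge z)$ | Limit of true risk divided by $\alpha$ |
|---|---|
| $\sim\exp(-z^\gamma)$, $\gamma>1$ | $\sqrt{2-2/\gamma}$ |
| $\sim\exp(-z^2\log z)$ | $1$ |
| $\sim\exp(-e^z)$ | $\sqrt2$ |
| $\sim\exp(-(1-z)^{-a})$ as $z\uparrow1$, $a>0$ | $\sqrt{2+2/a}$ |

The first three tails occur for laws with a positive density and $S$ finite everywhere. Hence the constants in Theorem 4.3(1) and (4) are sharp. The last row shows that the hypothesis $\bar z=\infty$ cannot be dropped.

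Averaging cannot be dropped either. Let $X$ be an equal mixture of $\mathcal N(0,1)$ and the law on the integers with weights proportional to $e^{-k^2/2}$. Then $\mathbb Ee^{\theta X}$ is $e^{\theta^2/2}$ times a positive periodic function, so $R(z)=z^2/2+O(1)$ for $z\ge0$. Since $\mathbb P(X\ge k)\ge ce^{-k^2/2}$, the risk ratio tends to infinity along integer thresholds. Theorem 4.3 nevertheless gives $\limsup\bar\Lambda\le1$.

### 6.2. Portfolio selection

The portfolio model of [21] has terminal wealth $\sum_iu_ie^{c_i+b\xi_i}$, where $u$ lies in the simplex, the $c_i$ are constants and $b>0$. Its failure events are described equally well by the logarithmic loss
$$F(u,\xi)=-\log\sum_iu_ie^{c_i+b\xi_i}.$$
This function is convex in $u$ and concave in $\xi$, and $\min_uF(u,\xi)=-\max_i(c_i+b\xi_i)$.

For any return distribution with full support and finite $S$, we thus have $\bar z=\infty$. The risk ratio along the optimal portfolios of (4.3) has lower logarithmic mean at most $\sqrt\pi$, whatever the number of assets and their dependence.

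For a Gaussian mixture with positive definite covariances, $I(x)$ lies between two positive multiples of $\|x\|^2$ for large $x$, so $\gamma=2$. Theorem 4.3 gives $\limsup\bar\Lambda\le1$ for each fixed portfolio, and $\limsup\bar\Lambda\le\sqrt{\pi/2}$ along optimal portfolios.

## 7. Discussion and conclusions

Over all light-tailed distributions, the prefactor of a rare affine constraint is essentially arbitrary. A persistently large prefactor, however, forces the Lagrange multiplier to grow quickly, and a multiplier that grows too quickly forces the constraint value to be bounded. Theorem 4.1 makes this trade-off quantitative with a sharp constant. For unbounded constraint values, it places the critical risk ratio at $\sqrt2$.

These results do not make (1.2) a safe approximation at a prescribed risk level, and subsection 6.1 shows that no such guarantee is possible in this generality. The means in Theorem 4.3 are taken on the scale $\log\log(1/\alpha)$, so Theorems 4.1 and 4.2 are the more informative statements over practical ranges.

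Two questions remain open. Along optimal decisions, the best universal constant lies between $\sqrt2$ and $\sqrt\pi$, and we do not know its value or whether it depends on the dimension. It would also be useful to have an analogue of (4.1) that accounts for the curvature of $F$, as the second-order estimate of [21] does.

## References

[1] A. Ahmadi-Javid, *Entropic value-at-risk: A new coherent risk measure*, J. Optim. Theory Appl., 155 (2012).

[2] H. Assa, L. Lin, and R. Wang, *Calibrating distribution models from PELVE*, arXiv:2204.08882.

[3] R. R. Bahadur and R. Ranga Rao, *On deviations of the sample mean*, Ann. Math. Statist., 31 (1960).

[4] A. A. Balkema, C. Klüppelberg, and S. I. Resnick, *Densities with Gaussian tails*, Proc. London Math. Soc., 66 (1993).

[5] A. A. Balkema, C. Klüppelberg, and U. Stadtmüller, *Tauberian results for densities with Gaussian tails*, J. London Math. Soc., 51 (1995).

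[6] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[7] J. Choi, A. Deo, C. Lagoa, and A. Subramanyam, *Decision scaling for rare chance-constrained programs*, arXiv:2603.17344.

[8] H. E. Daniels, *Saddlepoint approximations in statistics*, Ann. Math. Statist., 25 (1954).

[9] G. Dematteis, T. Grafke, and E. Vanden-Eijnden, *Extreme event quantification in dynamical systems with random components*, SIAM/ASA J. Uncertain. Quantif., 7 (2019).

[10] P. D. Feigin and E. Yashchin, *On a strong Tauberian result*, Z. Wahrsch. Verw. Gebiete, 65 (1983).

[11] P. Grünwald and P. Harremoës, *Finiteness of redundancy, regret, Shtarkov sums, and Jeffreys integrals in exponential families*, Proc. IEEE Int. Symp. Inform. Theory, 2009.

[12] P. Harremoës, *Bounds on tail probabilities in exponential families*, arXiv:1601.05179.

[13] G. Letac, L. Mattner, and M. Piccioni, *The median of an exponential family and the normal law*, arXiv:1708.03789.

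[14] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962).

[15] A. Nemirovski and A. Shapiro, *Convex approximations of chance constrained programs*, SIAM J. Optim., 17 (2006).

[16] J. Rissanen, *Fisher information and stochastic complexity*, IEEE Trans. Inform. Theory, 42 (1996).

[17] P. C. Rosenbloom, *Probability and entire functions*, in Studies in Mathematical Analysis and Related Topics, Stanford University Press, 1962.

[18] Yu. M. Shtarkov, *Universal sequential coding of single messages*, Probl. Inf. Transm., 23 (1987).

[19] M. Talagrand, *The missing factor in Hoeffding's inequalities*, Ann. Inst. H. Poincaré Probab. Statist., 31 (1995).

[20] T. Theodosopoulos, *A reversion of the Chernoff bound*, arXiv:math/0501360.

[21] S. Tong, A. Subramanyam, and V. Rao, *Optimization under rare chance constraints*, SIAM J. Optim., 32 (2022); arXiv:2011.06052.

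[22] S. Tong, E. Vanden-Eijnden, and G. Stadler, *Extreme event probability estimation using PDE-constrained optimization and large deviation theory, with application to tsunamis*, Commun. Appl. Math. Comput. Sci., 16 (2021).

[23] A. M. Zubkov and A. A. Serov, *A complete proof of universal inequalities for the distribution function of the binomial law*, Theory Probab. Appl., 57 (2013).
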